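# Distributed estimation of the rank regression scale for massive datasets: one-round minimax rates up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance matrix of the rank regression estimator depends on the error density $f$ through $\omega=\int f^2$. Luan et al. (2022) left open how to estimate this scale from distributed data. We study the problem when $K$ machines hold $n$ observations each, with $p$ covariates, and each sends one message of $b$ bits. We assume sub-Gaussian, possibly heterogeneous covariates, bounded Fisher information, a mild envelope for $f$, $\omega$ bounded below, $p^2\le n$, and $K$ at most polynomial in $n$. With $N=Kn$ and $b\ge p\log^6N$, the minimax mean squared error is
$$\frac1N+\min\Big\{\frac{p^2}{n^2},\frac{p^2}{Nb}\Big\}$$
up to logarithmic factors. Thus, once $K$ is much larger than $n/p^2$, pooled accuracy for this single number costs about $p^2$ bits per machine. If also $p^2\log^4N=o(N)$, messages of that size, up to logarithms, give full asymptotic efficiency. The lower bound covers all one-round protocols. It rests on a new information inequality, under which $b$ bits reveal no more about a fine oscillation of $f$ than about $b/p$ observations.

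**Keywords** Massive data · Rank regression · Quadratic functional · Communication constraint · Minimax rate

## 1 Introduction

Large datasets are commonly held on many machines that report to one master machine. Communication is then a scarce resource, and a basic question is how much of it is needed to match an analysis of the pooled data.

Two kinds of procedure are in use. In a one-shot method, each machine sends a single message, typically a local estimate that the master averages (Zhang et al., 2013; Rosenblatt and Nadler, 2016). In an iterative method, the master sends a preliminary estimate back and collects corrections (Jordan et al., 2019). The first kind is easier to organize, but each machine must choose its message without knowing what the others have learned.

Rank regression is attractive here because it tolerates heavy tails and loses little efficiency under normal errors. Luan et al. (2022) proposed a one-shot version, called DR², in which each machine sends its rank estimate and a $p\times p$ weight matrix. Distributed methods for the coefficients of smoothed rank regression were later given by Zhang et al. (2026) and Li et al. (2026). The limiting covariance of DR² contains the unknown scale $\omega=\int f^2$, where $f$ is the error density. Luan et al. (2022, Sect. 4) posed its distributed estimation as an open problem.

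On one machine this problem is well understood. Koul et al. (1987) estimate $\omega$ from residuals. For directly observed errors, efficient estimation requires only slightly more than a quarter of a derivative (Bickel and Ritov, 1988; Laurent, 1996; Giné and Nickl, 2008). Communication lower bounds are known for vectors and densities (Duchi et al., 2014; Barnes et al., 2020) and for signal detection (Szabó et al., 2023). Two results are closest to ours. Butucea et al. (2023) show that interaction improves the estimation of $\int f^2$ under local privacy, when $f$ is rough and is sampled directly. Arjevani and Shamir (2015) prove a quadratic communication bound for minimizing a sum of quadratic functions in one round.

These results do not address the difficulty that regression adds. A machine knows its errors only to accuracy $\sqrt{p/n}$, where $n$ is its sample size. The master learns the coefficients much more accurately, but only after the messages have been sent. We determine the cost of this difficulty. Let there be $K$ machines, $N=Kn$ observations and $b$ bits per message. We assume bounded Fisher information, a mild envelope for $f$, $\omega$ bounded below, sub-Gaussian covariates, $p^2\le n$, and $K$ at most polynomial in $n$. Up to logarithmic factors, the minimax mean squared error is then as follows.

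| Budget per machine | Minimax risk |
|---|---|
| $\log^2N\le b\le cp$, provided $p\ge\log^6N$ | $N^{-1}+p^2/n^2$ |
| $b\ge p\log^6N$ | $N^{-1}+\min\{p^2/n^2,\ p^2/(Nb)\}$ |

The first rate is attained by averaging local estimates. For the second we construct an estimator in which the machines forward a few selected observations. With $p^2\log^{17}N$ bits and $p^2\log^4N=o(N)$, we also obtain the efficient influence function of the pooled problem. The main part of the work is the lower bound, which allows arbitrary messages.

Section 2 presents the estimators and the theorems, and Sect. 3 contains concluding remarks. All proofs are in the Appendix.

## 2 Scale estimation for massive datasets

### 2.1 A brief review of the scale in rank regression

Machine $k=1,\dots,K$ holds observations from the model
$$Y_{ki}=X_{ki}^T\beta+\epsilon_{ki},\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$. The errors are i.i.d. with density $f$ and are independent of the covariates. A common intercept is absorbed in $f$. Rank regression minimizes the sum of absolute pairwise differences of the residuals. Its asymptotic covariance is $(12\omega^2)^{-1}$ times the inverse of the centered Gram matrix.

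A *one-round protocol with budget $b$* works as follows. Each machine computes a message with at most $2^b$ possible values from its own data and from random numbers, which may be shared. The master computes $\hat\omega$ from the messages and the shared random numbers. There is no restriction on computation.

### 2.2 Distributed scale estimation

Put $L=\log N$, and let $w$ be the power of two with
$$L^2\sqrt{p/n}\le w<2L^2\sqrt{p/n}.$$
Local residuals will be accurate to within $w$. Each transmitted real number is clipped to $[-N^2,N^2]$ and rounded to a multiple of $N^{-10}$, so it costs $O(L)$ bits. Final estimates are clipped to $[0,L]$.

Machine $k$ first computes a pilot estimate from disjoint pairs,
$$\tilde\beta_k=\arg\min_{v}\sum_{i\le\lceil n/L\rceil}\big|Y_{k,2i}-Y_{k,2i-1}-(X_{k,2i}-X_{k,2i-1})^Tv\big|.$$
We take the centroid of the set of minimizers, or zero if that set is unbounded. Let $\bar\beta=K^{-1}\sum_k\tilde\beta_k$. For the remaining $n'$ observations of machine $k$, define
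$$e_{ki}=Y_{ki}-X_{ki}^T\tilde\beta_k,\qquad \bar e_{ki}=Y_{ki}-X_{ki}^T\bar\beta .$$
The machine knows $e_{ki}$. Given the pilots, the master can compute both residuals for any observation that it receives.

The *averaged estimator* needs one number from each machine:
$$\hat\omega^{A}=\frac1K\sum_{k=1}^K\frac1{n'(n'-1)}\sum_{i\ne j}\frac{1\{|e_{ki}-e_{kj}|\le w\}}{2w}.$$
Its bias can be of order $w^2$, however large $K$ is. We reduce this bias in three steps.

*Step 1: wavelet coefficients.* Let $\{\psi_\lambda\}$ be an orthonormal basis of $L^2(\mathbb R)$ made of compactly supported $C^1$ scaling functions at scale $1$ and wavelets at scales $1,1/2,\dots$ (Daubechies, 1992). The function $\psi_\lambda$ has scale $h_\lambda$ and location $t_\lambda\in h_\lambda\mathbb Z$, and it vanishes outside $t_\lambda\pm C_\psi h_\lambda$. Put
$$\kappa_\lambda=(1+|t_\lambda|)/h_\lambda,\qquad H_\lambda=\max(h_\lambda,w),\qquad l_\lambda=\log_2(1/H_\lambda).$$
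Choose an integer $m\ge1$, put $M=Km$, and choose a set $\mathcal A\subset\{\lambda:\kappa_\lambda\le M\}$.

Split the $n'$ observations on each machine into $J=2\lceil20L\rceil+1$ folds of size $n_1=\lfloor n'/J\rfloor$. Within one fold, for $\lambda\in\mathcal A$ and levels $0\le l\le l_\lambda$, form the statistic
$$\begin{cases}\displaystyle\frac1{M2^l}\sum_k\sum_{i\le m2^l}\psi_\lambda(\bar e_{ki}),&h_\lambda\le w,\\[3mm]
\displaystyle\frac1{M2^l}\sum_k\sum_{i\le m2^l}\{\psi_\lambda(\bar e_{ki})-\psi_\lambda(e_{ki})\}+\frac1{|R_\lambda|}\sum_{k\in R_\lambda}c_{k\lambda},&h_\lambda>w.\end{cases}\tag{1}$$
Here $c_{k\lambda}=n_1^{-1}\sum_{i\le n_1}\psi_\lambda(e_{ki})$. The set $R_\lambda$ consists of $\min(K,\lceil M/\kappa_\lambda\rceil)$ machines chosen uniformly, independently over $\lambda$ and over folds. Let $\hat\alpha_{\lambda l}$ be the median of (1) over the folds, and put
$$\sigma_{\lambda l}=\frac{Lw}{H_\lambda\sqrt{M2^l}},\qquad E_{\lambda l}=\hat\alpha_{\lambda l}^2\,1\{|\hat\alpha_{\lambda l}|>2\sigma_{\lambda l}\},\qquad E_{\lambda,-1}=0 .$$

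*Step 2: random precision.* At each scale $h$, cut the line into cells of length $\max(h,w)$. Let $Q(\lambda)$ be the cell of scale $h_\lambda$ that contains $t_\lambda$. Give the cells independent uniform variables $U_Q$ on $[0,1]$, and define
$$\hat S(\mathcal A)=\sum_{\lambda\in\mathcal A}\sum_{l=0}^{l_\lambda}2^l\,1\{U_{Q(\lambda)}\le2^{-l}\}\,(E_{\lambda l}-E_{\lambda,l-1}).\tag{2}$$
The *multilevel estimator* is $\hat\omega^{M}=\hat S(\{\lambda:\kappa_\lambda\le M\})$.

*Step 3: messages.* Machine $k$ sends $\tilde\beta_k$ and those $c_{k\lambda}$ for which $k\in R_\lambda$. It also sends observation $i$ of a fold, with its index, if there are $\lambda\in\mathcal A$ and $l\le l_\lambda$ such that
$$i\le m2^l,\qquad U_{Q(\lambda)}\le2^{-l},\qquad \operatorname{dist}(e_{ki},Q(\lambda))\le(C_\psi+3)H_\lambda .$$
A message that would exceed the budget is replaced by a default. The master evaluates (2), counting unsent observations as zero in (1).

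**Remark 2.1** A machine cannot resolve its errors below the scale $w$, but it can tell roughly which cell they lie in. All machines therefore concentrate on the same random cells, where the master obtains a large effective sample. The weights in (2) correct for this selection. This device is related to precision sampling (Andoni et al., 2011) and to randomized telescoping sums (Rhee and Glynn, 2015). Termwise thresholding for quadratic functionals appears in Cai and Low (2005).

We impose the following conditions, with a fixed constant $B$.

- **(A1)** The machines are independent. On machine $k$ the covariates are i.i.d., with $\operatorname{Cov}(X_{ki})\succeq I_p/B$ and $E\exp\{(v^TX_{ki})^2/B^2\}\le2$ for all unit vectors $v$. Their laws are unknown and may depend on $k$. Also $\beta\in[-1,1]^p$.
- **(A2)** The density $f$ is absolutely continuous, $\int f'^2/f\le B$, $\int f^2\ge1/B$, and $f(t)\le B/(1+|t|)$.
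- **(A3)** $p^2\le n$ and $K\le n^B$.

Condition (A2) requires neither symmetry nor any moment of the errors. Below, $c$, $C$ and the meaning of "large $n$" depend only on $B$ and the fixed basis.

**Theorem 1** *Assume (A1)–(A3), and let $n$ be large.*

(a) *The estimator $\hat\omega^A$ uses at most $L^2$ bits per machine, and*
$$E(\hat\omega^A-\omega)^2\le C\Big(\frac1N+\frac{L^8p^2}{n^2}\Big).$$

(b) *Let $b\ge pL^6$ and $m=\lfloor\min\{b/(pL^6),\,n_1w^2\}\rfloor$. Put $\hat\omega=\hat\omega^M$ if $Km\ge w^{-2}$, and $\hat\omega=\hat\omega^A$ otherwise. This protocol has budget $b$, and*
$$E(\hat\omega-\omega)^2\le CL^{16}\Big(\frac1N+\frac{p^2}{Nb}\Big).$$

With a budget slightly above $p^2$, the logarithmic loss in accuracy can be removed as well.

**Theorem 2** *There is a one-round protocol with budget $p^2L^{17}$ and the following property. Along any sequence of models satisfying (A1)–(A3) with $n\to\infty$ and $p^2L^4/N\to0$,*
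$$\hat\omega-\omega=\frac2N\sum_{k=1}^K\sum_{i=1}^n\{f(\epsilon_{ki})-\omega\}+o_p(N^{-1/2}).$$
*In particular, for fixed $f$, $\sqrt N(\hat\omega-\omega)\to_dN(0,4\operatorname{Var}f(\epsilon))$.*

This is the efficient expansion even when all $N$ errors are observed on one machine (Bickel and Ritov, 1988; Laurent, 1996). Up to logarithms, the message is as long as the weight matrix that DR² already sends. The number of machines may be any fixed power of $n$.

### 2.3 Limits of one-round communication

Let $\mathcal R(b)=\inf\sup E(\hat\omega-\omega)^2$. The infimum is over one-round protocols with budget $b$, and the supremum is over models satisfying (A1) and (A2).

**Theorem 3** *Assume (A3), let $B$ exceed a suitable absolute constant, and let $n$ be large.*

(a) *For every $b\ge1$,*
$$\mathcal R(b)\ge\frac cN+\frac c{L^{12}}\min\Big\{\frac{p^2}{n^2},\frac{p^2}{Nb}\Big\}.$$

(b) *If $p\ge L^6$ and $b\le cp$, then $\mathcal R(b)\ge c/N+cp^2/(n^2L^6)$.*

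*Both bounds hold even if all covariates are known to be standard normal and the master is told $\beta$.*

Theorems 1 and 3 give the table in Sect. 1. In particular, suppose that $b\ge pL^6$. Then, up to logarithmic factors, the pooled rate $1/N$ is attainable if and only if
$$K\lesssim n/p^2\qquad\text{or}\qquad b\gtrsim p^2 .$$
In the range of part (b), no local bias correction and no rule of aggregation improves the worst-case risk of $\hat\omega^A$ by more than logarithmic factors.

**Remark 2.2** A second round removes the penalty. Suppose that $K\le n^3$ and that the master may broadcast $\bar\beta$. Apply the averaged estimator to the $\bar e_{ki}$, with bandwidth $N^{-1/4}$. The proof of Theorem 1(a) gives risk $O(N^{-1}+L^4p^2/N^2)$, with only $O(pL)$ bits per machine.

We now state the inequality behind Theorem 3. Let $\chi(t)=\exp\{-1/(1-t^2)\}1\{|t|<1\}$. For a small absolute constant $\varepsilon_0$, put
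$$\tau^2=\frac{\varepsilon_0}n,\qquad T^2=\frac{4L^3}{p\tau^2},\qquad g(t)=\chi(t)\sin(Tt),$$
$$f_0(t)=\tfrac18e^{-(|t|-3)_+},\qquad f_\theta=f_0\,(1+\theta g),\qquad 0\le\theta\le1/T.\tag{3}$$
Let the covariates be $N(0,I_p)$ and let the errors have density $f_\theta$. Draw $\beta$ from the prior $\pi$, which is $N(0,\tau^2I_p)$ conditioned on $\|\beta\|\le2\tau\sqrt p$.

**Theorem 4** *Assume (A3), $p\ge L^6$ and $b\le p^2/L^6$, and let $n$ be large. Let $W$ be any function of one machine's data with at most $2^b$ values. In the model (3), the Fisher information $\mathcal I(\theta)$ of $(\beta,W)$ about $\theta$ satisfies*
$$\mathcal I(\theta)\le CL(1+b/p),\qquad 0\le\theta\le1/T .$$
*If $b\le cp$, then $\mathcal I(\theta)\le3N^{-3}$.*

Together with $\beta$, the full local sample carries information of order $n$. A message of $b$ bits can hold about $b/(pL)$ observations. Theorem 4 says that no encoding does substantially better than forwarding them.

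**Remark 2.3** The family (3) resembles the continuous learning-with-errors distribution of Bruna et al. (2021), although we use no hardness assumption. The proof borrows the extractor viewpoint of Garg et al. (2018). Lemma 3 below is in the spirit of the Gaussian rectangle bounds of Chakrabarti and Regev (2012).

## 3 Concluding remarks

Under (A1)–(A3), we have determined up to logarithmic factors how accurately the rank regression scale can be estimated in one round, for every budget $b\ge p\log^6N$. Consistency, which suffices for first-order Wald intervals, is already achieved by averaging. Pooled accuracy is much more expensive when $K\gg n/p^2$, because the unknown coefficients force nearly quadratic communication for a scalar target.

Several questions remain. The powers of $\log N$ have not been optimized, and we make no claim about the finite-sample performance of the multilevel estimator. Our bounds need not match for $cp<b<p\log^6N$, or for smaller budgets when $p<\log^6N$. It would also be useful to find the rates for $p^2>n$ and for smoother classes of densities.

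## Appendix: Technical proofs

Throughout, $n$ is large. By (A3), $L\asymp\log n$ and $w\le2L^2n^{-1/4}$. Outside an event of probability $O(N^{-2})$, clipping and rounding change each statistic in (1) by less than $N^{-6}$. This is absorbed by the thresholds and by the error bounds below, and we suppress it.

### A.1 Preliminaries

Condition (A2) gives
$$f\le B,\qquad \int|f'|\le\sqrt B,\qquad \int_Ef'^2\le B\sup_Ef\quad\text{for every set }E.\tag{4}$$
Hence $\|f(\cdot+u)-f\|_2\le B|u|$ and $|f(t+u)-f(t)|\le B|u|^{1/2}$. The density $r$ of $\epsilon_1-\epsilon_2$ is even, and
$$0\le\omega-r(u)=\tfrac12\|f(\cdot+u)-f\|_2^2\le B^2u^2/2.\tag{5}$$
Write $\Delta_k=\tilde\beta_k-\beta$ and $\bar\Delta=\bar\beta-\beta$.

**Lemma 1** *There is an event $G$, determined by the pilot samples, such that $P(G^c)\le N^{-3}$, $\max_k\|\Delta_k\|\le Cw/L$ on $G$, and $E\|\bar\Delta\|^41_G\le CL^4p^2/N^2$.*

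*Proof.* Fix a machine. Let $Z_i$ and $\xi_i$ be its paired differences of covariates and errors, and let $F(v)$ be the average of $|\xi_i-Z_i^Tv|-|\xi_i|$.

The function $u\mapsto E(|\xi-u|-|\xi|)$ is even and has second derivative $2r$. By (5) and $\omega\ge1/B$, it is at least $c\min(u^2,|u|)\ge c(u^2-|u|^3)$. By (A1), $EF(v)\ge c\|v\|^2$ for $\|v\|\le c$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the $L^q$ norm of $\sup_{\|v\|\le t}|F-EF|$ by $Ct\sqrt{pqL/n}$. Take $q=4L$ and $t=C'L\sqrt{p/n}$ with $C'$ large. With probability at least $1-N^{-4}$, $F$ is positive on the sphere of radius $t$. By convexity, all its minimizers then lie in the ball of radius $t$.

Let $G_k$ be the event that they all lie in this ball, and let $G=\bigcap_kG_k$. Changing the signs of all the $\xi_i$ reflects the set of minimizers. So the vectors $\Delta_k1_{G_k}$ are independent, symmetric and bounded by $t$. The norm of their average therefore has fourth moment at most $3t^4/K^2$. ∎

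In Sect. A.2 we condition on pilot samples in $G$. The variables $X_{ki}^T\Delta_k$ and $X_{ki}^T\bar\Delta$ then have sub-Gaussian norm at most $Cw/L$.

### A.2 Upper bounds

**Proof of Theorem 1(a).** Fix $k$. Let $V,V'$ be independent copies of $X_{ki}^T\Delta_k$, and let $U$ be uniform on $[-w,w]$. The local U-statistic has mean $Er(U+V-V')$, which is $\omega+O(w^2)$ by (5).

Its kernel has second moment at most $C/w$. The projection of the kernel at $e=\epsilon-V$ is $E_{U,V'}f(e+U+V')$. This differs from $f(\epsilon)$ by at most $Cw$ in mean square. Hoeffding's decomposition and independence across machines give
$$\hat\omega^A-\omega=\frac2{Kn'}\sum_{k,i}\{f(\epsilon_{ki})-\omega\}+R,\qquad ER^2\le C\Big(w^4+\frac wN+\frac1{Nnw}\Big).\tag{6}$$
Since $nw\to\infty$ and $G^c$ contributes at most $L^2N^{-3}$ to the risk, the claim follows. ∎

Let $\bar f$ be the average over $k$ of the densities of $\bar e_{ki}$, and put $\alpha_\lambda=\int\psi_\lambda\bar f$. Since $\bar f$ is a mixture of translates of $f$, (5) gives
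$$0\le\omega-\sum_\lambda\alpha_\lambda^2\le C\|\bar\Delta\|^2.\tag{7}$$
By convexity, $\bar f$ has Fisher information at most $B$. Because $1+|t|\le(1+|t+v|)(1+|v|)$, both $\bar f$ and the density of $e_{ki}$ are bounded by $C/(1+|t|)$.

A wavelet of scale $h$ has integral zero. Hence $|\alpha_\lambda|\le C\sqrt h\int|\bar f'|$ and $\alpha_\lambda^2\le Ch^2\int\bar f'^2$, where the integrals are over $t_\lambda\pm C_\psi h$. For a scaling function the same bounds hold with $\bar f$ in place of $\bar f'$. The supports at one scale have bounded overlap, so (4), applied to $\bar f$, yields
$$\sum_{h_\lambda=h}|\alpha_\lambda|\le C\sqrt h,\qquad\sum_{h_\lambda=h}\alpha_\lambda^2\le Ch^2,\qquad\sum_{\kappa_\lambda\ge x}\alpha_\lambda^2\le\frac Cx.\tag{8}$$
For the last bound, note that $\bar f\le C/(xh)$ on the relevant supports, so scale $h$ contributes at most $Ch/x$. Direct counting also gives $\#\{\lambda:\kappa_\lambda\le x\}\le Cx\log(2x)$ for $x\ge1$, and $\sum_{\kappa_\lambda\le N}\kappa_\lambda^{-1}\le CL^2$.

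**Lemma 2** *Suppose that $m\le n_1w$, and that $m/(n_1w^2)\le\kappa_\lambda\le M$ for all $\lambda\in\mathcal A$. There is an event $G'$ of probability $1-O(N^{-2})$ on which each message has at most $CmpL^5$ bits and the master recovers $\hat S(\mathcal A)$. Moreover,*
$$E\Big\{\hat S(\mathcal A)-\sum_{\lambda\in\mathcal A}\alpha_\lambda^2\Big\}^21_{G'}\le\frac{CL^6w^2}M .$$

*Proof.* The statistic (1) is well defined because $m2^l\le m/w\le n_1$. It is unbiased for $\alpha_\lambda$. We first show that its variance is at most
$$\frac{Cw^2}{H_\lambda^2M2^l}.\tag{9}$$
For $h=h_\lambda\le w$, this follows because the densities are bounded.

Let $h>w$. We have
$$E\{\psi_\lambda(\epsilon+u)-\psi_\lambda(\epsilon+v)\}^2\le C(u-v)^2/h^2,\tag{10}$$
so the first term of (1) satisfies (9). For the second term, the envelope gives $\operatorname{Var}c_{k\lambda}\le C/(n_1\kappa_\lambda h)$. By (4),
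$$\int_{\operatorname{supp}\psi_\lambda}\{f(t+v)-f(t)\}^2dt\le\frac{Cv^2(1+|v|)}{1+|t_\lambda|}.$$
Since $1/n_1\le w^2$, it follows that $E(c_{k\lambda}-\int\psi_\lambda f)^2\le Cw^2/(\kappa_\lambda h)$.

The mean of $c_{k\lambda}$ over all machines has variance at most $C/(Kn_1\kappa_\lambda h)$. By the assumption on $\kappa_\lambda$, this is at most $Cw^2/(Mh)$. Sampling $R_\lambda$ adds no variance if $|R_\lambda|=K$. Otherwise it adds at most $(\kappa_\lambda/M)\,Cw^2/(\kappa_\lambda h)=Cw^2/(Mh)$. As $2^l\le1/h$, (9) follows.

By Chebyshev's inequality, each fold errs by more than $\sigma_{\lambda l}/2$ with probability at most $1/4$. The median does so with probability at most $e^{-J/8}\le N^{-5}$. So, with probability $1-O(N^{-2})$, we have $|\hat\alpha_{\lambda l}-\alpha_\lambda|\le\sigma_{\lambda l}$ for all $\lambda$ and $l$. This event does not involve the $U_Q$. On it,
$$|E_{\lambda l}-\alpha_\lambda^2|\le3|\alpha_\lambda|\sigma_{\lambda l}.\tag{11}$$
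Indeed, a retained coefficient has $|\alpha_\lambda|\ge\sigma_{\lambda l}$, and a discarded one has $|\alpha_\lambda|\le3\sigma_{\lambda l}$.

Now average over the $U_Q$ only. The mean of (2) is $\sum_{\lambda\in\mathcal A}E_{\lambda l_\lambda}$. Consider one scale $h$, and write $H=\max(h,w)$. By (8) and (11), its contribution to the bias is at most
$$C\sqrt h\cdot\frac{Lw}H\sqrt{\frac HM}\le\frac{CLw}{\sqrt M}.$$
The level $l=0$ has no variance. A cell contains at most $2H/h$ indices. By the Cauchy–Schwarz inequality, the terms of scale $h$ and level $l\ge1$ have total variance at most
$$C2^l\sum_Q\Big(\sum_{Q(\lambda)=Q}|\alpha_\lambda|\sigma_{\lambda l}\Big)^2\le\frac{CL^2w^2}{H^2M}\cdot\frac Hh\cdot h^2\le\frac{CL^2w^2}M .$$
There are $O(L)$ scales and $O(L)$ levels. The triangle inequality in $L^2$ gives the stated error bound.

It remains to check the messages. With probability at least $1-CNe^{-cL^2}$, all observations satisfy $|e_{ki}-\bar e_{ki}|\le2w$. Unsent observations then contribute zero to every statistic needed in (2).

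Fix a machine, a fold, a scale and a level $l$. The enlarged cells of Step 3 have bounded overlap. Each has probability at most $CH\le C2^{-l}$ under the law of $e_{ki}$. By Chernoff's bound, those with $U_Q\le2^{-l}$ have total probability at most $CL2^{-l}$, except on an event of probability $N^{-5}$. A second application shows that at most $CmL$ of the first $m2^l$ observations fall in them, with the same exceptional probability. Summing over folds, scales and levels, each machine sends at most $CmL^4$ observations, at $CpL$ bits each.

Finally, the events $k\in R_\lambda$ are independent over $\lambda$ and have probabilities at most $2m/\kappa_\lambda$. By Chernoff's bound, a machine sends at most $CmL^2$ numbers $c_{k\lambda}$ per fold, except with probability $N^{-5}$. A union bound completes the proof. ∎

**Proof of Theorem 1(b).** The choice of $m$ gives
$$\frac{w^2}M\le C\Big(\frac LN+\frac{L^{10}p^2}{Nb}\Big).$$
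If $M<w^{-2}$, then $w^4\le w^2/M$, and (6) proves the claim.

Otherwise, Lemma 2 applies to $\{\lambda:\kappa_\lambda\le M\}$, because $m\le n_1w^2$ and $\kappa_\lambda\ge1$. Also $CmpL^5\le b$. By (7), (8) and Lemma 1, the risk is at most
$$C\Big(\frac{L^6w^2}M+\frac1{M^2}+\frac{L^4p^2}{N^2}\Big).$$
Since $M^{-2}\le w^2/M$ and $p^2\le N$, the claim follows. ∎

**Proof of Theorem 2.** Take $m=\lceil nw^2L^7\rceil$, so that $L^6w^2/M\le1/(NL)$. If $M<w^{-2}$, then $w^4=o(1/N)$. In this case (6) and $n'/n\to1$ give the result for $\hat\omega^A$.

Otherwise, put $x=m/(n_1w^2)\asymp L^8$, and let
$$\mathcal C=\{\lambda:\kappa_\lambda<x\},\qquad\mathcal A=\{\lambda:x\le\kappa_\lambda\le M\}.$$
By Lemmas 1 and 2, (7), (8) and $p^2L^4/N\to0$,
$$\hat S(\mathcal A)=\omega-\sum_{\lambda\in\mathcal C}\alpha_\lambda^2+o_p(N^{-1/2}).$$

In addition, each machine sends its first $m'=\lceil mL^2\rceil$ non-pilot observations. For each $\lambda\in\mathcal C$, it also sends the mean of $\psi_\lambda(e_{ki})$ over all its $n'$ observations. The total length is at most $CmpL^5\le p^2L^{17}$ bits. The master computes
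$$\check\alpha_\lambda=\frac1{Kn'}\sum_{k,i}\psi_\lambda(e_{ki})+\frac1{Km'}\sum_k\sum_{i\le m'}\{\psi_\lambda(\bar e_{ki})-\psi_\lambda(e_{ki})\},$$
and sets $\hat\omega=\hat S(\mathcal A)+\sum_{\lambda\in\mathcal C}\check\alpha_\lambda^2$. By (10),
$$\check\alpha_\lambda-\alpha_\lambda=\frac1{Kn'}\sum_{k,i}\{\psi_\lambda(\epsilon_{ki})-E\psi_\lambda(\epsilon)\}+\zeta_\lambda,\qquad E\zeta_\lambda^2\le\frac{Cw^2}{h_\lambda^2Km'}\le\frac C{h_\lambda^2NL^9}.$$
On $\mathcal C$ we have $h_\lambda>1/x$. By (8), $\sum_{\mathcal C}\alpha_\lambda\zeta_\lambda$ therefore has $L^2$ norm at most $C\sqrt{x/(NL^9)}=o(N^{-1/2})$. Also $\sum_{\mathcal C}(\check\alpha_\lambda-\alpha_\lambda)^2=O_p(L^C/N)$. Writing $f_{\mathcal C}=\sum_{\mathcal C}\alpha_\lambda\psi_\lambda$, we obtain
$$\hat\omega-\omega=\frac2{Kn'}\sum_{k,i}\{f_{\mathcal C}(\epsilon_{ki})-Ef_{\mathcal C}(\epsilon)\}+o_p(N^{-1/2}).$$
Now $\|f_{\mathcal C}-f\|_2\le C(x^{-1/2}+w)\to0$, $f$ is bounded, and $n'/n\to1$. This gives the stated expansion. ∎

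### A.3 Two oscillation lemmas

**Lemma 3** *There is an absolute constant $a\in(0,1/4]$ with the following property. Let $\gamma$ be the standard normal law on $\mathbb R^p$, let $q\ge2$, $q'=q/(q-1)$ and $\rho^2\le1/q$. For every complex $A\in L^{q'}(\gamma)$,*
$$\Big\|\int e^{\mathrm i\rho x^Tv}A(v)\,\gamma(dv)\Big\|_{L^q(\gamma(dx))}\le e^{-4a\rho^2p}\,\|A\|_{L^{q'}(\gamma)}.$$

*Proof.* Since $q'\le q$, Minkowski's integral inequality shows that the $L^{q'}\to L^q$ norm of a tensor product of integral operators is at most the product of their norms (Beckner, 1975, Lemma 2). So we may take $p=1$. By duality, it suffices to bound
$$\Gamma=\Big|\iint A_1(x)A_2(v)e^{\mathrm i\rho xv}\,\gamma(dx)\gamma(dv)\Big|\qquad\text{when }\|A_1\|_{q'}=\|A_2\|_{q'}=1 .$$

Let $\mu_j$ have density $|A_j|/\|A_j\|_1$ with respect to $\gamma$. The Kullback–Leibler divergence is at most the Rényi divergence of order $q'$, so
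$$\mathrm{KL}(\mu_j\|\gamma)\le q\log(1/\|A_j\|_1).$$
Fix a small absolute constant $c_1$. If either divergence exceeds $c_1$, then $\Gamma\le\|A_1\|_1\|A_2\|_1\le e^{-c_1/q}\le e^{-c_1\rho^2}$.

Otherwise, let $X,X'\sim\mu_1$ and $V,V'\sim\mu_2$ be independent. Two applications of the Cauchy–Schwarz inequality remove the phases of $A_1$ and $A_2$, and give
$$\Gamma^4\le E\cos\{\rho(X-X')(V-V')\}.$$
If $c_1$ is small, Pinsker's inequality shows that the event $1\le|(X-X')(V-V')|\le2$ has probability at least an absolute constant $c_2>0$. On this event the cosine is at most $1-\rho^2/3$. Hence $\Gamma^4\le1-c_2\rho^2/3$. ∎

We now work in the model (3), and put
$$\Lambda=L^3=p(\tau T/2)^2,\qquad\eta=e^{-a\Lambda}.$$
Call a probability measure $\nu$ on $\mathbb R^p$ *diffuse* if its density $R$ with respect to $N(0,\tau^2I_p)$ satisfies $\|R\|_2^2\le e^{ap}$, the norm being taken under that normal law. Let $\mu$ be the law of $z=(x,y)$ when $x\sim N(0,I_p)$ and $y$ is independent and uniform on $[-2,2]$.

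**Lemma 4** *Let $\nu$ be diffuse, $|\phi|\le1$, and $1\le\ell\le p/(2\Lambda)$. If $z_1,\dots,z_\ell$ are i.i.d. from $\mu$, then*
$$P\Big(\Big|\int\phi(\beta)\prod_{j\le\ell}g(y_j-x_j^T\beta)\,\nu(d\beta)\Big|>\eta^\ell\Big)\le e^{-ap}.$$

*Proof.* The bump $\chi$ is of Gevrey class two, so its Fourier transform is $O(e^{-c\sqrt{|t|}})$. Thus $g(u)=\int\hat g(t)e^{\mathrm itu}dt$ with $\int|\hat g|\le C$. Since $T\ge n^{1/4}$, we also have $\int_{|t|<T/2}|\hat g|\le e^{-\Lambda}$.

Put $q=p/(\ell\Lambda)\ge2$. Interpolation between $L^1$ and $L^2$ gives $\|R\|_{q'}\le\|R\|_2^{2/q}\le e^{a\Lambda\ell}$.

Fix $t\in\mathbb R^\ell$, and let $\ell(t)$ count its coordinates with $|t_j|\ge T/2$. Put $\rho^2=\ell(t)\Lambda/p$, so that $\rho^2\le\min(1/q,\tau^2\|t\|^2)$. Then $\tau\sum_jt_jx_j$ has the law of $\rho x'+x''$, where $x'$ is standard normal and $x''$ is an independent normal vector. Condition on $x''$, absorb its phase into $\phi$, and apply Lemma 3. This gives
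$$\Big\|\int\phi(\beta)e^{-\mathrm i\sum_jt_jx_j^T\beta}\,\nu(d\beta)\Big\|_q\le e^{a\Lambda\ell-4a\Lambda\ell(t)}.$$
Integrate against $\prod_j|\hat g(t_j)|\,dt$. For any fixed $y_1,\dots,y_\ell$, the integral in the lemma has $L^q$ norm at most
$$e^{a\Lambda\ell}(Ce^{-4a\Lambda}+e^{-\Lambda})^\ell\le\eta^{2\ell}.$$
Markov's inequality bounds the probability by $\eta^{\ell q}=e^{-ap}$. ∎

### A.4 Lower bounds

**Proof of Theorem 4.** Fix $\theta$. Let $D=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be the local data. Put
$$d=\lceil L\rceil,\qquad j_0=\lfloor4b/(ap)\rfloor+1,\qquad k_0=dj_0 .$$
The assumptions give $k_0\le Cp/L^5$ and $k_0\theta^2\le p^2/n\le1$.

Write $g_i=g(y_i-x_i^T\beta)$ and $g_S=\prod_{i\in S}g_i$, viewed as functions of $\beta$. The score of observation $i$ is $s_i=g_i/(1+\theta g_i)$, and $|s_i|\le2$. Let $\nu$ be the posterior of $\beta$ given $D$. For a set $I$ of indices, let $D_{-I}$ be the observations outside $I$, and let $\nu_{-I}$ be the posterior given $D_{-I}$.

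Call $i$ *central* if $\|x_i\|\le2\sqrt p$ and $|y_i|\le2$. If $\|x_i\|\le2\sqrt p$, then on the support of $\pi$ we have $|x_i^T\beta|\le4\tau p\le1$, provided $\varepsilon_0\le1/16$. Such an observation either is central, with likelihood $(1+\theta g_i)/8$, or has $s_i\equiv0$. Since $f_\theta\le1/4$, we also have the following domination property.

> (D) Given $D_{-I}$, the law of $(z_i)_{i\in I}$, restricted to the event that all $i\in I$ are central, is at most $\mu^{\otimes I}$.

*Step 1: the posteriors are diffuse.* Let $P_\beta(D)$ be the density of the data given $\beta$, and let $\bar P=\int P_\beta\,d\pi$. The function $\log f_\theta$ has an absolute Lipschitz constant, because $\theta T\le1$. Hence, on the support of $\pi$,
$$\int P_\beta^2/P_0\le(1+C\|\beta\|^2)^n\le e^{4C\varepsilon_0p}\le e^{ap/4},$$
if $\varepsilon_0$ is small. Now
$$\int\Big(\frac{d\nu}{d\pi}\Big)^2d\pi=\frac{P_0(D)}{\bar P(D)}\cdot\int\frac{P_\beta(D)}{P_0(D)}\,\nu(d\beta).$$
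Under $\bar P$, the two factors have expectations at most $1$ and $e^{ap/4}$. By Markov's inequality, their product is at most $e^{3ap/4}$, except with probability $2e^{-ap/4}$.

If $I$ consists of at most $k_0$ central indices, then $d\nu_{-I}/d\nu\le3^{k_0}$. The density of $\pi$ with respect to $N(0,\tau^2I_p)$ is at most $4/3$. Since $k_0=o(p)$, all these $\nu_{-I}$ are then diffuse. Also $\max_i\|x_i\|\le2\sqrt p$, except with probability $ne^{-p/2}$.

*Step 2: near orthogonality.* We claim that, outside a further event of probability $e^{-ap/2}$,
$$\Big|\int g_Sg_{S'}\,d\nu_{-I}\Big|\le\eta^{|S\triangle S'|}\tag{12}$$
for every set $I$ of at most $k_0$ central indices and all $S,S'\subset I$.

The case $S=S'$ is trivial. For fixed $I$ and $S\ne S'$, condition on $D_{-I}$ with $\nu_{-I}$ diffuse, and use (D). Fix the observations in $S\cap S'$. Then apply Lemma 4 to the observations in $S\triangle S'$, with $\phi=g_{S\cap S'}^2$. This is allowed because $k_0\le p/(2\Lambda)$. There are at most $\{4(n+1)\}^{k_0}\le e^{ap/2}$ choices of $(I,S,S')$, so the claim follows.

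Let $\mathcal E$ be the event on which the conclusions of Steps 1 and 2 hold. On $\mathcal E$, the Gram matrix of $(g_S)_{S\subset I}$ has absolute row sums at most $(1+\eta)^{k_0}\le3/2$. Hence, for all real coefficients $c_S$,
$$\Big\|\sum_{S\subset I}c_Sg_S\Big\|^2_{L^2(\nu_{-I})}\le2\sum_Sc_S^2,\qquad Z_I:=\int\prod_{i\in I}(1+\theta g_i)\,d\nu_{-I}\ge\frac12.\tag{13}$$
The second bound follows by expanding the product and using (12) with $S'=\emptyset$.

*Step 3: few observations matter to the message.* The score of $(\beta,W)$ is
$$\Psi(W,\beta)=E\Big(\sum_is_i\,\Big|\,W,\beta\Big),\qquad|\Psi|\le2n .$$
For each possible message $v$, put $\phi_v=\Psi(v,\cdot)/(2n)$. These are at most $2^b$ nonrandom functions, each bounded by one. Call $i$ *heavy* if
$$\Big|\int\phi_Ws_i\,d\nu\Big|>N^{-5}.$$
On $\mathcal E$, heavy indices are central. We show that
$$P(\mathcal E\text{ holds and at least }k_0\text{ indices are heavy})\le e^{-ap/4}.\tag{14}$$

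Suppose that $\mathcal E$ holds and that $I$ is a set of $k_0$ heavy indices. For $i\in I$, Bayes' formula gives
$$\int\phi_Ws_i\,d\nu=\frac1{Z_I}\sum_{S:\ i\in S\subset I}\theta^{|S|-1}\int\phi_Wg_S\,d\nu_{-I}.\tag{15}$$
By (13), the terms with $|S|>d$ contribute at most
$$2\Big\{2\sum_{j\ge d}\frac{(k_0\theta^2)^j}{j!}\Big\}^{1/2}\le\frac4{\sqrt{d!}}=o(N^{-5}).$$
There are at most $n^d$ other terms, and $n^d\eta=o(N^{-5})$. Therefore every $i\in I$ belongs to a set $S\subset I$ with $|S|\le d$ and
$$\Big|\int\phi_Wg_S\,d\nu_{-I}\Big|>\eta.\tag{16}$$
Since $|I|=dj_0$, we can successively choose $j_0$ pairs $(i_j,S_j)$ such that $S_j$ satisfies (16) and
$$i_j\in S_j\setminus(S_1\cup\dots\cup S_{j-1}).$$

Now fix a message value $v$, a set $I$ and such a list of pairs. Condition on $D_{-I}$ with $\nu_{-I}$ diffuse. Consider the $j_0$ inequalities (16) with $\phi_v$ in place of $\phi_W$. Under $\mu^{\otimes I}$, they hold simultaneously with probability at most $e^{-apj_0}$.

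To see this, note that $z_{i_{j_0}}$ occurs only in the last inequality. Fix all other observations, and apply Lemma 4 with $\ell=1$ and $\phi=\phi_v\,g_{S_{j_0}\setminus\{i_{j_0}\}}$. Integrating out $z_{i_{j_0}}$ gives a factor $e^{-ap}$. Repeat for $j_0-1,\dots,1$.

There are at most $2^b$ messages, $n^{k_0}$ sets $I$, and $n^{2k_0}$ lists of pairs. By (D), the probability in (14) is at most
$$\exp(b+3dj_0L-apj_0)\le\exp(b-apj_0/2)\le e^{-ap/4}.$$
This proves (14).

If $b\le ap/2$, use (15) with $I=\{i\}$ instead. On $\mathcal E$, a heavy index satisfies $|\int\phi_Wg_i\,d\nu_{-\{i\}}|>\eta$. By (D) and Lemma 4,
$$P(\mathcal E\text{ holds and some index is heavy})\le2^bne^{-ap}\le e^{-ap/4}.\tag{17}$$

*Step 4: the information.* Since $W$ is a function of $D$,
$$\mathcal I(\theta)=E\Psi^2=E\sum_i\int\Psi(W,\beta)\,s_i\,\nu(d\beta).$$
The exceptional events above have total probability at most $Cne^{-ap/4}$. As $p\ge L^6$, they contribute at most $N^{-3}$. Indices that are not heavy contribute at most $2n^2N^{-5}\le2N^{-3}$. With (17), this proves the claim for $b\le ap/2$.

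In general, outside the exceptional events, the set $I$ of heavy indices has fewer than $k_0$ elements. For distinct $i,j\in I$, (12) and (13) give
$$\Big|\int s_is_j\,d\nu\Big|=Z_{\{i,j\}}^{-1}\Big|\int g_ig_j\,d\nu_{-\{i,j\}}\Big|\le2\eta^2 .$$
Thus $\|\sum_{i\in I}s_i\|_{L^2(\nu)}^2\le5k_0$. Also $E\|\Psi(W,\cdot)\|^2_{L^2(\nu)}=\mathcal I(\theta)$. The Cauchy–Schwarz inequality now gives
$$\mathcal I(\theta)\le\sqrt{5k_0\,\mathcal I(\theta)}+3N^{-3}.$$
Hence $\mathcal I(\theta)\le6k_0\le CL(1+b/p)$. ∎

**Proof of Theorem 3.** The models (3) satisfy (A1) and (A2) when $B$ exceeds an absolute constant. We use Le Cam's two-point bound: if two laws are within total variation distance $1/2$ and their targets differ by $u$, then every estimator has average squared error at least $u^2/16$. Since we bound an average risk, we may fix all the random numbers of the protocol.

First compare $f_0$ with $(1+\delta)f_0((1+\delta)\,\cdot)$, where $\delta=c/\sqrt N$. Their squared Hellinger distance is $O(\delta^2)$, and their values of $\omega$ differ by $\delta\int f_0^2$. This gives $\mathcal R(b)\ge c/N$, even for pooled data. If $p<L^6$ or $b>p^2/L^6$, then $p^2/(Nb)\le L^{12}/N$, and (a) follows.

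Otherwise Theorem 4 applies. Let $\mathcal I_*$ be its bound, and let $\mathbb P_\theta$ be the law of $(\beta,W_1,\dots,W_K)$. The messages are independent given $\beta$, so this family has Fisher information at most $K\mathcal I_*$. Take
$$\theta=1/T,\qquad\delta=\min\{1/T,(K\mathcal I_*)^{-1/2}\}.$$
Integrating the derivative of the square root of the density gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta-\delta})\le\big\|\sqrt{\mathbb P_\theta}-\sqrt{\mathbb P_{\theta-\delta}}\big\|_2\le\tfrac\delta2\sqrt{K\mathcal I_*}\le\tfrac12 .$$

The function $g$ is odd, and $f_0=1/8$ on its support. Hence
$$\int f_\theta^2=\int f_0^2+\frac{\theta^2}{64}\int g^2,\qquad\int g^2\to\frac12\int\chi^2 .$$
The two targets therefore differ by at least $c\delta/T$, and
$$\mathcal R(b)\ge c\min\Big\{\frac1{T^4},\frac1{T^2K\mathcal I_*}\Big\},\qquad\frac1{T^2}=\frac{\varepsilon_0p}{4nL^3}.$$
If $b\le ap/2$, then $\mathcal I_*=3N^{-3}$ and the minimum equals $T^{-4}$. This proves (b), and (a) in this range. If $b>ap/2$, then $\mathcal I_*\le CLb/p$, and (a) follows. The laws $\mathbb P_\theta$ include $\beta$, so the bounds hold even when the master is told its value. ∎
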